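\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Solv}{{\mathcal S}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\graph}{{\rm graph}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\stsl}[1]{|\nabla #1|}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\lip}[2]{{\rm lip}\,#1(#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Gder}[2]{{\rm D}#1(#2)}

\title[Aubin continuity for set-valued inclusions]
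{A Short Proof of the Aubin Continuity of Solution Mappings to Set-Valued Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A theorem of A.~Uderzo states that the solution mapping of an inclusion
$F(p,x)\subseteq C$ is Aubin continuous, with an explicit bound on the modulus,
if $F$ is Lipschitz in $p$ and satisfies a nondegeneracy condition in $x$,
expressed by strong slopes or by outer prederivatives. The existing proof combines
Ekeland's principle with an additivity formula for the excess over a convex cone.

This note gives a shorter proof, which quotes neither of them. The additivity
formula is avoided by writing a ball as the sum of two balls. Completeness is
exploited through a single inequality, which is first summed and then passed to the
limit. The accompanying error bound and the approximations of the graphical
derivative are recovered as well. The argument extends unchanged to a class
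of nonconvex sets $C$, for which the additivity formula can fail.
\end{abstract}

\maketitle


\section{Introduction and problem statement}

A constraint $g(x,\omega)\in C$ that has to hold for all values of an uncertain
datum $\omega\in\Omega$, as in robust optimization \cite{BenNem98}, is an inclusion
between sets, namely $g(x,\Omega)\subseteq C$. Perturbations of such constraints lead
to the following problem. Let $P$, $X$ and $Y$ be metric spaces, let
$F:P\times X\rightrightarrows Y$ have nonempty values, and let $C\subseteq Y$ be
nonempty and closed. For each $p\in P$, one looks for the points $x\in X$ with
$$
  F(p,x)\subseteq C. \leqno ({\rm SVI}_p)
$$
The solution mapping and the merit function of this problem are
$$
  \Solv(p)=\{x\in X\ |\ F(p,x)\subseteq C\},\qquad
  \nu(p,x)=\sup_{y\in F(p,x)}\dist{y}{C}.
$$
As $C$ is closed, $x\in\Solv(p)$ exactly when $\nu(p,x)=0$.

Error bounds for set-valued inclusions were obtained under concavity assumptions in
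\cite{Cast99,Uder20}, and under a metric increase condition in \cite{Uder19}.
Tangent cones to the solution set are estimated in \cite{Uder22}, while
calmness and Lipschitz lower semicontinuity of $\Solv$ are studied in \cite{Uder20b}.
The result considered here is the main theorem of Uderzo's paper \cite{Uder21}. It
asserts that $\Solv$ is Aubin continuous at a point $(\bar p,\bar x)$ of its graph,
with
$$
  \lip{\Solv}{\bar p,\bar x}\le \ell/\sigma,
$$
where $\ell$ is a Lipschitz constant of $F$ with respect to $p$. In the metric form of
the theorem \cite[Theorem 3.2]{Uder21}, $\sigma$ is a lower bound for the strong slope
of $\nu(p,\cdot)$ at nearby points that are not solutions. In the normed form
\cite[Proposition 4.1]{Uder21}, it measures how deeply the outer prederivatives of
$F(p,\cdot)$ point into the cone $C$.

The proof in \cite{Uder21} has two ingredients. One is a parametric error bound
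lemma, modelled on \cite[Theorem 3.6.3]{BorZhu05} and proved by two applications of
Ekeland's principle \cite{Ekel74}. The other is the formula
\begin{equation}\label{eq:add}
  \exc{A+r\Uball}{C}=\exc{A}{C}+r,\qquad A\not\subseteq C,\ r>0,
\end{equation}
for the excess over a closed convex cone \cite[Lemmas 2.1 and 2.2]{Uder19}. To
estimate the slope, a ball is added to both sides of the inclusion defining a
prederivative and is then cancelled by means of \eqref{eq:add}. This requires a
preliminary check that the displaced point is still not a solution.
Later work uses the same tools. The parametric lemma is the starting point of
\cite{Uder26}. The global error bound in \cite[Proposition 3.1]{Uder25}
is derived from \eqref{eq:add} and a Caristi-type equivalent of Ekeland's principle.

The main simplification made here is the removal of the second ingredient. No ball has
to be added, because a suitable one is already present. If $a>\nu(p,x)$, then
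$F(p,x)\subseteq C+a\Uball$, and the prederivative absorbs a part of $a\Uball$ into $C$.
The slope estimate thus becomes one chain of inclusions, in which nothing is cancelled.
The idea of correcting infeasibility by means of an interior ball is an old one: it
underlies Robinson's error bound for convex inequalities \cite{Robi75}.

The first ingredient is reduced to one estimate, Lemma~\ref{lem:metric}, which serves
at once for solvability, for the error bound and for Aubin continuity. Its statement is
not new. It is a form of the basic lemma of Ioffe \cite{Ioff00} and of the slope
criteria of Az\'e, Corvellec and Lucchetti \cite{AzeCor04,AzCoLu02}, and the
localization in Section~\ref{Sect:3} is of the kind customary in that theory.
It is proved below by a proximal iteration with summable errors (compare
\cite{Rock76}), with the distance in place of its square. The limit is an Ekeland
point in a weak sense, and no priority is claimed for this way of producing one.
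It does save the partial order and the nested closed sets of the usual
construction (see \cite{Ekel79}), so that the whole argument fits in a few lines.

Section~\ref{Sect:2} contains the notation and the two lemmas. The metric form of the
theorem is deduced in Section~\ref{Sect:3} and the normed form in
Section~\ref{Sect:4}. The latter section also covers the other two theorems of
\cite{Uder21}, which concern the graphical derivative of $\Solv$. None of the proofs
relies on a result from the works cited.


\section{Preliminaries}\label{Sect:2}

\subsection{Tools in metric spaces}

The closed ball with centre $x$ and radius $r$ is written $\ball{x}{r}$, and
$\dist{x}{\varnothing}=+\infty$. The excess of a set $A$ over a set $B$ is
$\exc{A}{B}=\sup_{a\in A}\dist{a}{B}$.

The mapping $\Solv$ is {\it Aubin continuous} \cite{Aubi84} at
$(\bar p,\bar x)\in\graph\Solv$ if, for some $\kappa,\rho>0$,
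$$
  \dist{x}{\Solv(p_1)}\le\kappa\, d(p_1,p_2),\quad
  \forall p_1,p_2\in\ball{\bar p}{\rho},\
  \forall x\in\Solv(p_2)\cap\ball{\bar x}{\rho}.
$$
The infimum of these $\kappa$ is denoted by $\lip{\Solv}{\bar p,\bar x}$.

A mapping $\Phi:X\rightrightarrows Y$ is lower semicontinuous (l.s.c.) if
$\{x\ |\ \Phi(x)\cap O\ne\varnothing\}$ is open for each open $O\subseteq Y$.

\begin{remark}\label{rem:lsc}
If $\Phi$ is l.s.c., so is the function $x\mapsto\exc{\Phi(x)}{C}$. Indeed,
$\exc{\Phi(x)}{C}>a$ means that $\Phi(x)$ meets the open set
$\{y\ |\ \dist{y}{C}>a\}$.
\end{remark}

The {\it strong slope} \cite{DeMaTo80} of $f:X\to[0,+\infty]$ at a point $z$ with
$f(z)<+\infty$ is
$$
  \stsl{f}(z)=\limsup_{w\to z,\ w\ne z}\frac{\max\{f(z)-f(w),0\}}{d(w,z)},
$$
with the value $0$ at isolated points.

\begin{lemma}[Distance estimate]\label{lem:metric}
Let $X$ be complete, let $f:X\to[0,+\infty]$ be l.s.c., and let $U\subseteq X$ and
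$\sigma\in(0,+\infty)$. If $\stsl{f}(z)\ge\sigma$ for all $z\in U$ with $f(z)<+\infty$,
then
$$
  \dist{x}{X\setminus U}\le f(x)/\sigma,\quad\forall x\in X.
$$
\end{lemma}

\begin{proof}
Assume $f(x)<+\infty$, fix $s\in(0,\sigma)$ and $\epsilon>0$, and put $x_0=x$.
For $n\ge1$, the function $f+s\,d(\cdot,x_{n-1})$ has a finite infimum. Hence there is
$x_n$ with $f(x_n)<+\infty$ and
\begin{equation}\label{eq:step}
  f(x_n)+s\,d(x_n,x_{n-1})\le f(w)+s\,d(w,x_{n-1})+2^{-n}\epsilon,
  \quad\forall w\in X.
\end{equation}
Taking $w=x_{n-1}$ and summing gives $s\sum_{n\ge1}d(x_n,x_{n-1})\le f(x)+\epsilon$.
So $(x_n)_n$ converges to a point $z$ with $s\,d(x,z)\le f(x)+\epsilon$.

Now keep $w$ fixed in \eqref{eq:step} and let $n\to\infty$. By lower semicontinuity,
$f(z)\le f(w)+s\,d(w,z)$ for every $w\in X$. Thus $f(z)<+\infty$ and
$\stsl{f}(z)\le s<\sigma$, so $z\notin U$. It follows that
$s\,\dist{x}{X\setminus U}\le f(x)+\epsilon$. Let $s\uparrow\sigma$ and
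$\epsilon\downarrow0$.
\end{proof}

\subsection{Tools in normed vector spaces}

Let $\X$ and $\Y$ be normed spaces, let $\Uball$ be the closed unit ball of $\Y$, and
let $C\subseteq\Y$ be a closed convex cone. Consider $\Phi:\X\rightrightarrows\Y$ and a
mapping $H:\X\rightrightarrows\Y$ with $H(tv)=tH(v)$ for all $t>0$ and $v\in\X$. One
calls $H$ an {\it outer prederivative} \cite{Ioff81} of $\Phi$ at $z$ if, for each
$\epsilon>0$, all sufficiently small $v$ satisfy
$$
  \Phi(z+v)\subseteq\Phi(z)+H(v)+\epsilon\|v\|\Uball.
$$
An {\it inner prederivative} is defined in the same way by the inclusion
$\Phi(z)+H(v)\subseteq\Phi(z+v)+\epsilon\|v\|\Uball$. Put
$$
  \sigma_H=\sup\{r>0\ |\ H(u)+r\Uball\subseteq C
  \hbox{ for some $u\in\X$ with }\|u\|=1\},
$$
with $\sigma_H=0$ if there is no such $r$. This is the constant that \cite{Uder21}
writes in terms of the Pontryagin difference.

The contingent cone $\Tang{A}{a}$ to a set $A$ at $a\in A$ consists of the vectors $v$
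with $\liminf_{t\downarrow0}\dist{a+tv}{A}/t=0$. Equivalently, $a+t_nv_n\in A$ for some
$t_n\downarrow0$ and $v_n\to v$. When the parameter space is normed, the
{\it graphical derivative} $\Gder{\Solv}{\bar p,\bar x}$ is the mapping whose graph is
$\Tang{\graph\Solv}{(\bar p,\bar x)}$.

The next lemma gives the estimate of \cite[Proposition 2.5]{Uder21}, without the
semicontinuity assumed there.

\begin{lemma}[Slope estimate]\label{lem:slope}
Let $\Phi:\X\rightrightarrows\Y$ have nonempty values and put
$f=\exc{\Phi(\cdot)}{C}$. If $0<f(z)<+\infty$ and $H$ is an outer prederivative of
$\Phi$ at $z$, then $\stsl{f}(z)\ge\sigma_H$.
\end{lemma}

\begin{proof}
Let $H(u)+r\Uball\subseteq C$, with $\|u\|=1$ and $r>0$, and fix $\epsilon>0$.
For every $t>0$ one has $\Phi(z)\subseteq C+(f(z)+\epsilon t)\Uball$. Therefore, for all
sufficiently small $t\in(0,f(z)/r)$,
\begin{align*}
  \Phi(z+tu)&\subseteq\Phi(z)+tH(u)+\epsilon t\Uball\\
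  &\subseteq C+tH(u)+(f(z)+2\epsilon t)\Uball\\
  &= C+t\,[H(u)+r\Uball]+(f(z)+2\epsilon t-rt)\Uball\\
  &\subseteq C+(f(z)+2\epsilon t-rt)\Uball.
\end{align*}
Hence $f(z+tu)\le f(z)-(r-2\epsilon)t$, and so $\stsl{f}(z)\ge r-2\epsilon$.
Let $\epsilon\downarrow0$ and take the supremum over $r$.
\end{proof}


\section{Aubin continuity in metric spaces}\label{Sect:3}

From now on, a point $(\bar p,\bar x)\in\graph\Solv$ and numbers
$\delta,\sigma\in(0,+\infty)$ are fixed, and
$W=\ball{\bar p}{\delta}\times\ball{\bar x}{\delta}$.

\begin{proposition}[Error bounds and solvability]\label{pro:erbo}
Suppose that:

(i) $X$ is complete;

(ii) $F(p,\cdot)$ is l.s.c. for each $p\in\ball{\bar p}{\delta}$;

(iii) $\stsl{\nu(p,\cdot)}(x)\ge\sigma$ whenever $(p,x)\in W$ and
$0<\nu(p,x)<+\infty$.

\noindent Then:

(t) for all $p\in\ball{\bar p}{\delta}$ and $x\in X$,
\begin{equation}\label{eq:min}
  \min\{\dist{x}{\Solv(p)},\ \delta-d(x,\bar x)\}\le\nu(p,x)/\sigma;
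\end{equation}

(tt) if also $\nu(p,\bar x)\to0$ as $p\to\bar p$, there are $\zeta,\eta>0$ such that,
for all $p\in\ball{\bar p}{\zeta}$ and $x\in\ball{\bar x}{\eta}$,
\begin{equation}\label{eq:erbo}
  \Solv(p)\cap\ball{\bar x}{\eta}\ne\varnothing\quad\hbox{and}\quad
  \dist{x}{\Solv(p)}\le\nu(p,x)/\sigma.
\end{equation}
\end{proposition}

\begin{proof}
(t) By Remark~\ref{rem:lsc}, Lemma~\ref{lem:metric} applies to $f=\nu(p,\cdot)$ and
$U=\ball{\bar x}{\delta}\setminus\Solv(p)$. A point outside $U$ either belongs to
$\Solv(p)$ or lies at distance more than $\delta-d(x,\bar x)$ from $x$.

(tt) Put $\eta=\delta/3$ and choose $\zeta\in(0,\delta]$ so that
$\nu(p,\bar x)<\sigma\eta$ on $\ball{\bar p}{\zeta}$. For these $p$, inequality
\eqref{eq:min} at $\bar x$ gives $\dist{\bar x}{\Solv(p)}<\eta$. If
$x\in\ball{\bar x}{\eta}$, then $\dist{x}{\Solv(p)}<2\eta\le\delta-d(x,\bar x)$, so the
minimum in \eqref{eq:min} equals its first term.
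\end{proof}

Only assertion (t) is needed for the metric form of the main theorem.

\begin{theorem}[Aubin continuity via slopes]\label{thm:metric}
In addition to (i)--(iii) of Proposition~\ref{pro:erbo}, suppose that for some
$\ell,\tau>0$
\begin{equation}\label{eq:lip}
  \exc{F(p_1,x)}{F(p_2,x)}\le\ell\,d(p_1,p_2),\quad
  \forall p_1,p_2\in\ball{\bar p}{\tau},\ \forall x\in\ball{\bar x}{\tau}.
\end{equation}
Then $\bar p\in\inte\dom\Solv$, and $\Solv$ is Aubin continuous at $(\bar p,\bar x)$
with $\lip{\Solv}{\bar p,\bar x}\le\ell/\sigma$.
\end{theorem}

\begin{proof}
Choose $\rho\in(0,\tau]$ with $2\ell\rho<\sigma(\delta-\rho)$. Let
$p_1,p_2\in\ball{\bar p}{\rho}$ and $x\in\Solv(p_2)\cap\ball{\bar x}{\rho}$. Since
$F(p_2,x)\subseteq C$,
$$
  \nu(p_1,x)\le\exc{F(p_1,x)}{F(p_2,x)}\le\ell\,d(p_1,p_2)
  <\sigma(\delta-d(x,\bar x)).
$$
So \eqref{eq:min} yields $\dist{x}{\Solv(p_1)}\le(\ell/\sigma)\,d(p_1,p_2)$. The choice
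$(p_2,x)=(\bar p,\bar x)$ shows that $\Solv(p_1)\ne\varnothing$.
\end{proof}

\begin{remark}\label{rem:compare}
These statements contain \cite[Proposition 3.1 and Theorem 3.2]{Uder21}. In the
notation of that paper, take $\delta=\min\{\delta_1,\delta_2\}$ and
$\sigma=\sigma_\nabla$. The partial slope used there coincides with
$\stsl{\nu(p,\cdot)}(x)$ whenever it is positive, and its hypothesis (vi) amounts to
\eqref{eq:lip}.

That paper also assumes that $F(\cdot,\bar x)$ is Hausdorff $C$-upper semicontinuous at
$\bar p$. This means that the excess of $F(p,\bar x)$ over $F(\bar p,\bar x)+C$ (over
$F(\bar p,\bar x)$, if $Y$ has no linear structure) tends to $0$ as $p\to\bar p$.
Since these sets lie in $C$, it implies $\nu(p,\bar x)\to0$, as required in (tt).

If $\sigma_\nabla=+\infty$, one applies the results with every finite $\sigma$. The
radii found in (tt) for $\sigma=1$ serve for all $\sigma$, because the last step of
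its proof uses only $\dist{\bar x}{\Solv(p)}<\eta$.
\end{remark}

The appeal to completeness in Lemma~\ref{lem:metric} cannot be eliminated.

\begin{example}
Let $P=Y=\R$, $X=\mathbb Q$, $C=\{0\}$, $F(p,x)=\{x-p\}$ and $(\bar p,\bar x)=(0,0)$.
Apart from completeness, the hypotheses of Theorem~\ref{thm:metric} hold with
$\ell=\sigma=1$. However, $\Solv(p)$ is empty for every irrational $p$.
\end{example}


\section{First-order conditions in normed vector spaces}\label{Sect:4}

In this section $P=\Pb$ and $Y=\Y$ are normed spaces, $X=\X$ is a Banach space, and $C$
is a closed convex cone. The product $\Pb\times\X$ carries the maximum norm.

\begin{theorem}[Aubin continuity via prederivatives]\label{thm:normed}
Suppose that:

(i) $F(p,\cdot)$ is l.s.c. for each $p\in\ball{\bar p}{\delta}$;

(ii) for each $(p,x)\in W\setminus\graph\Solv$, the mapping $F(p,\cdot)$ has an outer
prederivative $H_{p,x}$ at $x$ with $\sigma_{H_{p,x}}\ge\sigma$.

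\noindent Then:

(t) inequality \eqref{eq:min} holds on $\ball{\bar p}{\delta}\times\X$;

(tt) if $\nu(p,\bar x)\to0$ as $p\to\bar p$, then \eqref{eq:erbo} holds on
$\ball{\bar p}{\zeta}\times\ball{\bar x}{\eta}$ for some $\zeta,\eta>0$;

(ttt) if \eqref{eq:lip} holds, then $\bar p\in\inte\dom\Solv$, and $\Solv$ is Aubin
continuous at $(\bar p,\bar x)$ with $\lip{\Solv}{\bar p,\bar x}\le\ell/\sigma$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:slope}, applied to $\Phi=F(p,\cdot)$, gives hypothesis (iii) of
Proposition~\ref{pro:erbo}. The assertions are then those of that proposition and of
Theorem~\ref{thm:metric}.
\end{proof}

With $\sigma$ equal to the constant $\sigma_H(\bar p,\bar x)$ of \cite{Uder21}, and with
Remark~\ref{rem:compare}, this proves \cite[Proposition 4.1]{Uder21}.
Inequality \eqref{eq:min} also yields \cite[Theorem 4.9]{Uder21}, without its upper
semicontinuity hypothesis.

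\begin{theorem}[Inner estimate of the graphical derivative]\label{thm:inner}
Assume (i) and (ii) of Theorem~\ref{thm:normed}, and let $H$ be an outer prederivative
of $F$ at $(\bar p,\bar x)$. Then
$$
  \{v\in\X\ |\ H(q,v)\subseteq C\}\subseteq\Gder{\Solv}{\bar p,\bar x}(q),
  \quad\forall q\in\Pb.
$$
\end{theorem}

\begin{proof}
If $H(q,v)\subseteq C$, then $F(\bar p,\bar x)+tH(q,v)\subseteq C$ for all $t>0$. By the
definition of an outer prederivative, $\nu(\bar p+tq,\bar x+tv)=o(t)$ as $t\downarrow0$.
Since $\delta-t\|v\|\to\delta>0$, inequality \eqref{eq:min} gives
$\dist{\bar x+tv}{\Solv(\bar p+tq)}=o(t)$. Hence
$(q,v)\in\Tang{\graph\Solv}{(\bar p,\bar x)}$.
\end{proof}

The opposite estimate \cite[Theorem 4.11]{Uder21} needs no error bound. It is included
for completeness, and its proof is essentially the original one.

\begin{theorem}[Outer estimate of the graphical derivative]\label{thm:outer}
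Let $H$ be an l.s.c. inner prederivative of $F$ at $(\bar p,\bar x)$. If
$v\in\Gder{\Solv}{\bar p,\bar x}(q)$, then $H(q,v)\subseteq\Tang{C}{y}$ for every
$y\in F(\bar p,\bar x)$.
\end{theorem}

\begin{proof}
Choose $t_n\downarrow0$ and $w_n\to(q,v)$ with $F((\bar p,\bar x)+t_nw_n)\subseteq C$.
Let $y\in F(\bar p,\bar x)$, $h\in H(q,v)$ and $\epsilon>0$. For large $n$ one has
$y+t_nH(w_n)\subseteq C+\epsilon t_n\|w_n\|\Uball$, whence
$$
  \dist{y+t_nh}{C}/t_n\le\dist{h}{H(w_n)}+\epsilon\|w_n\|.
$$
The first term on the right tends to $0$ because $H$ is l.s.c. As $\epsilon$ is
arbitrary, $h\in\Tang{C}{y}$.
\end{proof}

\begin{remark}[Nonconvex sets]\label{rem:nonconvex}
Let $C$ be any nonempty closed set and let $K$ be a cone with $C+K\subseteq C$. Require
$H(u)+r\Uball\subseteq K$ in the definition of $\sigma_H$, and $H(q,v)\subseteq K$ in
Theorem~\ref{thm:inner}. Then Lemma~\ref{lem:slope} and the three theorems above hold
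with the same proofs, since the only algebraic property of $C$ that they need is
$C+tK\subseteq C$ for $t>0$.

For instance, one can take $C=\{y\in\R^2\ |\ \max\{y_1,y_2\}\ge0\}$ and $K=\R^2_+$ in
the Euclidean plane. The inclusion then asks that at least one of two inequalities hold
in every scenario. For $A=\{(-1,-1)\}$ one finds $\exc{A}{C}=1$ and
$\exc{A+r\Uball}{C}=1+r/\sqrt2$. Thus \eqref{eq:add} fails in a case where the
present proof still applies.
\end{remark}


\section{Conclusions}

Both forms of Uderzo's theorem follow, with the original constants, from inequality
\eqref{eq:step} and the chain of inclusions in Lemma~\ref{lem:slope}. The first of these
replaces the two appeals to Ekeland's principle. The second replaces the calculus of the
excess over a convex cone, and Remark~\ref{rem:nonconvex} shows that it does not use the
additivity formula implicitly. One limitation of the original theorem remains:
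$\sigma_H>0$ forces $\inte C\ne\varnothing$. The question raised in \cite{Uder21} of a
substitute for this condition, suited to cones with empty interior, is not treated here.


\end{document}
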